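# PRICING TOURNAMENT MARKETS WITH PAIRWISE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial prediction market for a single-elimination tournament with $n$ teams must keep consistent prices on $2^{n-1}$ outcomes. Chen, Goel and Pennock proved that, for three natural kinds of bets, the market distribution stays a tree-shaped Bayesian network that can be updated in $O(n^3)$ operations per trade. We give a short, self-contained proof. The market is described by one weight for each possible result "team $i$ beats team $j$." A trade rescales some of these weights, and a single telescoping product recovers both the prices and the network. The proof needs no conditional independence lemmas and cites no inference algorithm. It gives $O(n^2)$ operations per trade, for brackets of any shape and for every bet on the result of one game.

*Key words and phrases.* Bayesian networks, combinatorial markets, logarithmic market scoring rule, pairwise weights, tournaments.

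## 1. Introduction

Bets on a tournament are tied to one another. Someone who backs a team for the title is also saying something about its semifinal, and about every rival in its way. A combinatorial prediction market respects these ties by reading all of its prices from one probability distribution on completed brackets. Hanson's logarithmic market scoring rule [6] prescribes how each trade moves that distribution. With 64 teams, however, there are $2^{63}$ brackets, far too many to list.

Chen, Goel and Pennock [3] showed that pricing unrestricted bets is #P-hard, and then found a tractable language. It has three assets:

- (a) team $i$ wins game $k$;
- (b) team $i$ wins game $k$, given that it reaches that game;
- (c) team $i$ beats team $j$, given that they meet.

Their main result [3, Theorems 3.1–3.3] is that these trades preserve a Bayesian network whose edges point away from the final, and that the network can be updated in $O(n^3)$ operations per trade.

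In this paper we give a simpler proof of that result. The idea is to describe a game by its winner *and its loser*. Each of (a)–(c) then concerns a single game. Give each ordered pair of teams a weight $w_{ij}$, and let the probability of a bracket be proportional to the product of the weights of its results. A trade just multiplies some weights, so this form is preserved automatically. It remains to turn weights into conditional probabilities, which one identity does. Two teams can meet in only one game, so the computation visits each ordered pair once and takes $O(n^2)$ operations.

**Related Work.** The proof in [3] follows conditional probabilities through a trade. It uses an inductive conditional independence lemma, a three-case argument for bets on one winner, a five-case argument for bets on two winners, and separate reductions for (b) and (c). The running time rests on a cited inference algorithm. Pennock and Xia [10] derive the preservation theorems from a general characterization for decomposable networks, by way of logarithmic opinion pools and local Markov properties. They update with an algorithm of Pennock and Wellman [9] and leave pricing to belief propagation. Sun et al. [12] treat a trade as soft evidence and call the junction tree algorithm; see also [7]. These later works cover many markets besides tournaments. For tournaments, the two short lemmas of Section 3.1 replace both the preservation argument and the inference algorithm.

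The ingredients of those lemmas are known. The multiplicative effect of a trade also underlies [3; 10; 12]. Recursion (3.1) is the classical recursion for knockout winning probabilities [2; 5], without the requirement $w_{ij}+w_{ji}=1$, and is an instance of upward message passing on a tree [8]. Normalization (3.2) is the one that turns a weighted grammar into a probabilistic grammar [1; 4; 11]. Our contribution is the observation that pairwise weights describe exactly the networks of [3] and absorb its whole betting language, together with the proof that results.

Section 2 fixes the market and the network. Section 3 contains the proof, which uses no outside results.

## 2. Preliminaries

**2.1. Prediction Markets.** We use the market of [3], and count operations on real numbers at unit cost.

2.1.1. *Market Scoring Rules.* Let $q(\omega)$ be the number of outstanding shares on the outcome $\omega\in\Omega$, initially zero, and let $b>0$ be the liquidity. The market distribution is $P(\omega)\propto e^{q(\omega)/b}$, so every outcome always has positive probability. The spot price of an event $A$ is $P(A)$. A trader pays the increase in $b\log\sum_\omega e^{q(\omega)/b}$ that her trade causes.

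Buying $\Delta b$ shares of $A$ adds $\Delta b$ to $q$ on $A$, with $\Delta<0$ meaning a sale. This multiplies $P$ by $e^\Delta$ on $A$, up to normalization, and costs

$$b\log\big(e^\Delta P(A)+P(\bar A)\big). \tag{2.1}$$

2.1.2. *Conditional Securities.* For $B\neq\emptyset$, the asset $A|B$ has spot price $P(A|B)$. An order for $\Delta b$ shares of it is executed by buying

$$b\log(e^\Delta/D)\text{ shares of }AB\quad\text{and}\quad b\log(1/D)\text{ shares of }\bar AB, \tag{2.2}$$

where $D=e^\Delta P(A|B)+P(\bar A|B)$. Together these purchases cost nothing, since $\big(e^\Delta P(AB)+P(\bar AB)\big)/D=P(B)$. The trader is charged a deposit of $b\log D$. She collects $\Delta b$ on $AB$, nothing on $\bar AB$, and her deposit on $\bar B$.

**2.2. Brackets and Bayesian Networks.** A bracket is a rooted binary tree, not necessarily balanced. Its $n\ge2$ leaves are the teams, its internal nodes are the games, and its root $r$ is the final. Let $T_v$ be the set of teams in the subtree of $v$, and let $X_v\in T_v$ be the winner at $v$. At a leaf, $X_v$ is the team itself.

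The *result* of a game is the ordered pair (winner, loser). We write $(i,j)\in\omega$ if $i$ beats $j$ in the outcome $\omega$. Two teams can meet only at their lowest common ancestor, so every ordered pair of distinct teams is a possible result of exactly one game.

The *downward network* of [3] has an edge from each node to its children. It represents $P$ if $P(\omega)$ is the product of the root table $\pi(i)=P(X_r=i)$ and the tables $P(X_v\,|\,X_{\mathrm{parent}(v)})$, evaluated at $\omega$. The leaves are constant and contribute factors of $1$.

Suppose a game $g$ has children $u,v$ and is won by $i\in T_u$. Then $X_u=i$ is forced, and $X_v$ is the loser. Apart from forced entries, the table of $v$ therefore consists of one *row*

$$p_{ij}=P(X_v=j\mid X_g=i),\qquad j\in T_v,$$

for each $i\in T_u$. The representation reads

$$P(\omega)=\pi(X_r)\prod_{(i,j)\in\omega}p_{ij}. \tag{2.3}$$

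Conversely, if $\pi$ and all rows are positive probability vectors, then (2.3) is a distribution on $\Omega$ with these tables. It is the law of the outcome obtained by drawing the champion from $\pi$ and then, moving down the tree, drawing each game's loser from its winner's row.

## 3. Pricing Tournament Markets with Pairwise Weights

Section 3.1 proves the two lemmas, and Section 3.2 deduces the main theorem. In Section 3.3 the same weights give the companion result of [3] on matchup bets.

**3.1. Pairwise Weights.** Given positive weights $w=(w_{ij})_{i\ne j}$, define

$$W(\omega)=\prod_{(i,j)\in\omega}w_{ij},\qquad Z(w)=\sum_{\omega\in\Omega}W(\omega),\qquad P_w(\omega)=\frac{W(\omega)}{Z(w)}.$$

Lemma 3.1 converts weights into a network. Lemma 3.2 expresses trades and prices in terms of weights.

**Lemma 3.1.** *The downward network represents $P_w$. Its tables and the number $Z(w)$ can be computed from $w$ in $O(n^2)$ operations.*

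*Proof.* Put $z_i(i)=1$ at each leaf $i$, and work up the tree. For a game $g$ and a team $i\in T_g$, let $u$ be the child with $i\in T_u$ and let $v$ be the other child. Define

$$z_g(i)=z_u(i)\sum_{l\in T_v}w_{il}\,z_v(l), \tag{3.1}$$

$$p_{ij}=\frac{w_{ij}\,z_v(j)}{\sum_{l\in T_v}w_{il}\,z_v(l)}\qquad(j\in T_v). \tag{3.2}$$

Every row sums to one. Each ordered pair of teams supplies one summand and one entry, so the computation takes $O(n^2)$ operations.

Fix an outcome $\omega$. If $g$ has result $(i,j)$, then $X_g=X_u=i$ and $X_v=j$, so

$$p_{ij}=w_{ij}\,\frac{z_u(X_u)\,z_v(X_v)}{z_g(X_g)}.$$

Multiply over all games. Each game other than the final appears once in a numerator and once in a denominator, and the leaves contribute $1$. Hence

$$W(\omega)=z_r(X_r)\prod_{(i,j)\in\omega}p_{ij}.$$

Let $S=\sum_i z_r(i)$ and $\pi(i)=z_r(i)/S$. Then $W/S$ is the distribution (2.3). In particular it sums to one, so $S=Z(w)$ and $W/S=P_w$. □

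Call an event *local to game $k$* if the result of $k$ determines whether it occurs. For such an event $A$ and $t>0$, obtain $w^{A,t}$ from $w$ by multiplying $w_{ij}$ by $t$ for each result $(i,j)$ of $k$ under which $A$ occurs.

**Lemma 3.2.** *Let $A$ be local to a game. Buying $\Delta b$ shares of $A$ changes the market distribution $P_w$ to $P_{\tilde w}$, where $\tilde w=w^{A,e^\Delta}$. Moreover,*

$$P_w(A)=\frac{Z(w^{A,2})}{Z(w)}-1.$$

*Proof.* The product $W(\omega)$ has exactly one factor from that game. So passing to $w^{A,t}$ multiplies $W$ by $t$ on $A$ and leaves it unchanged elsewhere. Taking $t=e^\Delta$ gives the first claim. Taking $t=2$ and summing over $\Omega$ gives the second. □

**3.2. The Betting Language.** We allow every asset $A$ or $A|B$ in which $A$ and $B\ne\emptyset$ are local to the same game $k$. This includes the language of [3]:

- For (a), $A$ says that $i$ is the winner of $k$.
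- For (b), $A$ is the same, and $B$ says that $i$ is the winner or the loser of $k$.
- For (c), $k$ is the game where $i$ and $j$ can meet, $A$ says that its result is $(i,j)$, and $B$ says that its result is $(i,j)$ or $(j,i)$.

**Theorem 3.1.** *The downward network represents the opening distribution. If it represents the market distribution $P$, then it also represents the distribution after any order in this language. The spot price, the charge for the order and the new tables can be computed from the old tables in $O(n^2)$ operations.*

*Proof.* The opening distribution is $P_w$ with all weights equal to $1$, so Lemma 3.1 gives the first claim.

Given the tables of $P$, put $w_{ij}=\pi(i)p_{ij}$ if $(i,j)$ is a possible result of the final, and $w_{ij}=p_{ij}$ otherwise. These weights are positive because $P$ is, and $P=P_w$ by (2.3).

The events $A$, $B$, $AB$ and $\bar AB$ are all local to $k$, so Lemmas 3.1 and 3.2 give their probabilities in $O(n^2)$ operations. By Section 2.1, these determine the spot price, the charge and the quantities in (2.2). The order is then one or two purchases of events local to $k$. Rescale the weights as in Lemma 3.2, and apply Lemma 3.1 to obtain the new network. □

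Theorems 3.1 and 3.2 of [3] also say which tables a trade can affect. This can be read off from (3.2).

**Corollary 3.1.** *An order on game $k$ can change only the tables of $k$, its ancestors and its children. If its events are determined by $X_k$ and $X_u$ for a child $u$ of $k$, then the table of the other child is unchanged. In particular, a bet on $X_k$ alone can change only the tables of $k$ and its ancestors.*

*Proof.* The tables are conditional probabilities of a positive distribution, so they are unique, and (3.2) gives them both before and after the order. The table of a node $v\ne r$ thus depends only on the weights of its parent game and of the games in its subtree. Only the weights of $k$ change, which proves the first claim.

For the second, let $v$ be the other child and fix $i\in T_u$. All results $(i,j)$ with $j\in T_v$ have $X_k=X_u=i$. Their weights are therefore multiplied by a common factor, which cancels in (3.2), and $z_v$ is unchanged. The last claim follows by applying this to each child. □

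The quadratic bound is optimal when the tables are stored explicitly. Take a balanced bracket with $n\ge4$, a semifinal $v$ and a team $l\in T_v$. Buying shares of $\{X_v=l\}$ increases $z_v(l)$ and fixes the other values of $z_v$. By (3.2), all $n^2/4$ unforced entries in the table of $v$ change.

**3.3. Betting on matchups only.** The *upward network* has its edges pointing toward the final, so each game is decided by a coin whose bias depends on the two teams playing. The positive distributions that it represents are therefore exactly the $P_w$ with

$$w_{ij}+w_{ji}=1\qquad\text{for all }i\ne j. \tag{3.3}$$

Here $w_{ij}$ is the probability that $i$ beats $j$, given that they meet. This explains the direction of the edges in Theorem 3.1: arbitrary weights can be normalized downward, whereas the upward network requires a constraint. Matchup bets respect that constraint, which gives [3, Theorem 3.4 and Corollary 3.6].

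**Theorem 3.2.** *The upward network represents the opening distribution, and orders of type (c) preserve this representation. An order for $\Delta b$ shares of "$i$ beats $j$, given that they meet" changes only the entries $w_{ij}$ and $w_{ji}$, which become*

$$\tilde w_{ij}=\frac{e^\Delta w_{ij}}{e^\Delta w_{ij}+w_{ji}},\qquad \tilde w_{ji}=\frac{w_{ji}}{e^\Delta w_{ij}+w_{ji}}.$$

*Proof.* The opening distribution is $P_w$ with all weights equal to $1/2$. Under (3.3) we have $D=e^\Delta w_{ij}+w_{ji}$ in (2.2). By Lemma 3.2, the order multiplies $w_{ij}$ by $e^\Delta/D$ and $w_{ji}$ by $1/D$. The two new weights again sum to one. □
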